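# On Pointwise and Mosco Convergence of Convex Functions on $L^\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimension, pointwise convergence of closed convex functions implies convergence of their epigraphs, provided the limit is closed and its effective domain has an interior point. This fails in every infinite-dimensional reflexive space. We prove that it holds, with the same hypotheses and in the sense of Mosco, on every space $L^\infty$. This also describes the reflexive case: there, a sequence of closed convex functions converges to a closed limit in both senses exactly when it is the restriction of such a sequence on $\ell^\infty(\Gamma)$. The theorem does not follow from its linear case, for we construct a Banach space on which the linear case holds and the convex case fails. We also prove theorems of Vitali–Hahn–Saks and Nikodym type for convex functions, with consequences for the convergence of infima and for large deviations.

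## 1. Introduction

When a convex minimization problem is approximated, it is usually easy to check that the approximate objectives $f_\nu$ converge to the true objective $f$ at each point. To pass to the limit in optimal values and solutions one needs more, namely

$$\liminf f_\nu(x_\nu)\ge f(x)\qquad\text{whenever } x_\nu\to x \text{ weakly}. \tag{1.1}$$

For a pointwise convergent sequence, (1.1) amounts to the $\tau$-convergence introduced by Mosco [1]. Salinetti and Wets [2] compared the two convergences on reflexive spaces by means of equi-lower semicontinuity. They found that on $R^n$ nothing has to be verified: pointwise convergence of closed convex functions to a closed $f$ implies $\tau$-convergence as soon as $\operatorname{dom}f$ has an interior point [2, Corollary 2C].

In infinite dimension there is a linear obstruction. If that implication holds on a Banach space, then weak\* null sequences of linear functionals tend to zero uniformly on weakly compact sets. This is the property DP\* of Borwein, Fabian and Vanderwerff [3]. It excludes the infinite-dimensional reflexive spaces, and all separable spaces except those in which weakly convergent sequences converge in norm. By theorems of Grothendieck [4], it does not exclude $L^\infty$, the usual space of controls and of bounded random outcomes.

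The closest earlier results appear to be those of Borwein and Vanderwerff [5]. They relate pointwise convergence to uniform convergence on weakly compact sets, and carry several linear theorems over to sequences of convex functions with an *affine* limit. For a general limit, one would like to apply the linear theory to a weak\* convergent sequence of subgradients. Fitzpatrick and Lewis [6] and Correa, Pérez-Aros and Santander [7] obtain such sequences in weakly compactly generated spaces, but this duality breaks down in $\ell^\infty$ [7, Example 5.3].

Our main result, Theorem 1, is that the finite-dimensional theorem of Salinetti and Wets holds unchanged on every $L^\infty$. The functions need not be integral functionals, monotone, or weak\* lower semicontinuous. Theorem 2 shows that every instance of the coincidence of the two convergences on a reflexive space arises from Theorem 1 by restriction. Theorem 3 shows that DP\* alone does not suffice, even for spaces of continuous functions. The last section replaces weak convergence in (1.1) by bounded almost everywhere convergence and its analogues, under corresponding continuity assumptions on the individual functions. One consequence is that, for sequences of measures on a separable metric space, Bryc's theorem [8] needs no exponential tightness unless one asks for compact level sets.

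Banach spaces are regarded as real, and $U$ is the closed unit ball. As in [2], a convex function is *closed* if it is proper and lower semicontinuous in norm, and $\operatorname{dom}f=\{f<+\infty\}$. We write $\partial f(y)$ for the set of subgradients at $y$, and $\partial f(B)$ for the union of these sets over $y\in B$. The function $1_A$ equals 1 on $A$ and 0 elsewhere. The letter $\mathbf M$ denotes an infinite subset of the positive integers $\mathbf N$.

## 2. Pointwise Convergence and Ascent Sequences

Let $E$ be a Banach space. We write $f_\nu\to f$ for pointwise convergence. For closed convex functions, $f_\nu\to^\tau f$ means that

(i) every $x$ is the norm limit of a sequence $\{x_\nu\}$ with $\limsup f_\nu(x_\nu)\le f(x)$; and

(ii) (1.1) holds for every weakly convergent sequence $\{x_\nu,\nu\in\mathbf M\}$.

If $f_\nu\to f$, constant sequences give (i). The three lemmas of this section convert a failure of (ii) into a statement about all the subgradients over a ball. The first is the familiar convex form of the Banach–Steinhaus theorem.

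**Lemma 1.** *Suppose that the functions $f_\nu:O\to(-\infty,+\infty]$ are convex and lower semicontinuous on an open convex set $O\subset E$, and converge pointwise to a real-valued function. Then every $x\in O$ is the center of a ball on which all but finitely many $f_\nu$ are finite and Lipschitz, with a common constant.*

*Proof.* The sets $D_k=\{y\in O\mid f_\nu(y)\le k\text{ for all }\nu\ge k\}$ are convex and relatively closed, and they increase to $O$. By Baire's theorem, one of them has an interior point $y_0$. Write $x=sy_0+(1-s)y_1$ with $y_1\in O$ and $0<s<1$. For large $k$ we have $y_1\in D_k$, and then $x\in\operatorname{int}D_k$. Thus the $f_\nu$, $\nu\ge k$, have a common upper bound on a ball about $x$. Since their values at $x$ are bounded, they have a common Lipschitz constant on the ball of half the radius. ∎

**Lemma 2.** *Suppose that $f$ and $\{f_\nu\}$ are closed convex functions, $f_\nu\to f$, $\operatorname{int}\operatorname{dom}f\ne\varnothing$, and $a\in R$. Then, after finitely many indices are discarded, there are continuous convex functions $g,g_\nu:E\to[0,\infty)$ such that $g_\nu\to g$ and*

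$$\{g_\nu\le1\}=\{f_\nu\le a\},\qquad \{g\le 1\}=\{f\le a\}. \tag{2.1}$$

*Moreover, for $s>0$ the sets $\{g_\nu\le s\}$ and $\{g\le s\}$ are homothetic images of level sets of $f_\nu$ and $f$, respectively.*

*Proof.* After translating the variable and subtracting a constant from all the functions and from $a$, we may assume that $0\in\operatorname{int}\operatorname{dom}f$ and $f(0)=-1$. By Lemma 1, $f_\nu\le-\frac12$ on a fixed ball about 0 for all large $\nu$, and the same is true of $f$. The epigraphs are therefore closed convex neighborhoods of the origin of $E\times R$.

Let $g_\nu(y)$ and $g(y)$ be the values of their gauges at $(y,a)$. These functions are continuous and convex, and for $s>0$,

$$g_\nu(y)\le s\quad\text{if and only if}\quad f_\nu(y/s)\le a/s,$$

and likewise for $g$ and $f$. It remains to prove convergence. If $s>g(y)$, then $(y,a)/s$ is interior to the epigraph of $f$. Hence $f(y/s)<a/s$, and $g_\nu(y)\le s$ for large $\nu$. If $0<s<g(y)$, then $f(y/s)>a/s$, and $g_\nu(y)>s$ for large $\nu$. ∎

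Let $B$ be an open ball on which the $f_\nu$ are convex and $L$-Lipschitz and converge pointwise to $f$. Subgradients then exist at every point of $B$ and have norm at most $L$. We call $\{u_\nu\}\subset U$ an *ascent sequence* for $\{f_\nu\}$ on $B$ if there is $\delta>0$ such that

$$\mu(u_\nu)\ge\delta\qquad\text{for all }\nu\text{ and all }\mu\in\partial f_\nu(B). \tag{2.2}$$

Whenever we speak of an ascent sequence, all these assumptions and the notation $B,L,f,\delta$ are understood. Note that $\delta\le L$.

**Lemma 3.** *Suppose that the $f_\nu$ are real-valued continuous convex functions on an open convex set $O$, converging pointwise to a real-valued $f$. Suppose that $x\in O$, that $\{x_\nu\}\subset O$ is bounded, and that $\liminf f_\nu(x_\nu)<f(x)$. Then, along a subsequence and for some $c>0$, the vectors $c(x-x_\nu)$ form an ascent sequence on a ball about $x$.*

*Proof.* Pass to a subsequence with $f_\nu(x)-f_\nu(x_\nu)\ge2\gamma>0$. By Lemma 1 we may assume that the $f_\nu$ are $L$-Lipschitz on a ball $B$ about $x$ of radius at most $\gamma/(2L)$. For $y\in B$ and $\mu\in\partial f_\nu(y)$,

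$$f_\nu(x_\nu)\ge f_\nu(y)+\mu(x-y)-\mu(x-x_\nu)\ge f_\nu(x)-\gamma-\mu(x-x_\nu).$$

Thus $\mu(x-x_\nu)\ge\gamma$. Choose $c$ so that $c(x-x_\nu)\in U$ for all $\nu$. ∎

## 3. Pointwise Convergence and $\tau$-Convergence on $L^\infty$

In this section $L^\infty$ is taken over an arbitrary measure space. This includes $\ell^\infty(\Gamma)$ and the space of all bounded functions measurable for a given $\sigma$-algebra. A continuous linear functional $\mu$ is a bounded finitely additive measure, with variation $|\mu|(A)=\sup\{\mu(z)\mid |z|\le1_A\}$.

Let $\{\mu_\nu\}$ be a bounded sequence of such measures, let the measurable sets $V_\nu$ be pairwise disjoint, and let $\epsilon>0$. Rosenthal's lemma [9, Lemma I.4.1] provides $\mathbf M$ such that

$$|\mu_\nu|\Big(\bigcup\{V_k\mid k\in\mathbf M,\ k\ne\nu\}\Big)<\epsilon\qquad\text{for all }\nu\in\mathbf M.$$

Consequently, if $|z_\nu|\le1_{V_\nu}$, the pointwise sum $z=\sum_{\nu\in\mathbf M}z_\nu$ satisfies

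$$\|z\|\le1,\qquad \mu_\nu(z)\ge\mu_\nu(z_\nu)-\epsilon\quad\text{for all }\nu\in\mathbf M. \tag{3.1}$$

Our first lemma is a convex counterpart of Phillips' lemma. In the linear case one application of (3.1) is enough. Here we apply it repeatedly, each time at a new point and with new subgradients.

**Lemma 4.** *The terms of an ascent sequence in $L^\infty$ cannot have pairwise disjoint supports.*

*Proof.* Suppose that they do. Let $y_0$ be the center of $B$, and let $t>0$ be less than its radius. Divide $\mathbf N$ into infinite sets $\mathbf N_1,\mathbf N_2,\dots$. We construct points

$$y_i=y_{i-1}+t\sum_{\nu\in\mathbf M_i}u_\nu,\qquad \mathbf M_i\subset\mathbf N_i.$$

By disjointness, any such points satisfy $\|y_i-y_0\|\le t$ and so lie in $B$.

Given $y_{i-1}$, choose $\mu_\nu\in\partial f_\nu(y_{i-1})$ for $\nu\in\mathbf N_i$. By (2.2) and (3.1), we can choose $\mathbf M_i$ so that $\mu_\nu(y_i-y_{i-1})\ge t\delta/2$ for all $\nu\in\mathbf M_i$. The subgradient inequality and convergence along $\mathbf M_i$ give

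$$f(y_i)\ge f(y_{i-1})+t\delta/2.$$

Hence $f(y_i)\to+\infty$, although $f$ is Lipschitz on $B$. ∎

A weakly null sequence need not have a subsequence that is close in norm to a disjoint one. We shall show that, on a suitable smaller ball, the subgradients hardly charge the overlaps. The next lemma locates that ball.

**Lemma 5.** *Suppose that $u_\nu\to0$ weakly in $L^\infty$ and $\epsilon>0$. Put*

$$A_\nu=\{|u_\nu|>\epsilon\},\qquad p_k(\mu)=\sup_{l\ge k}|\mu|(A_k\cup\dots\cup A_l).$$

*Then*

(i) *$p_k(\mu)\to0$ for every $\mu\in(L^\infty)^*$;*

(ii) *if $f$ is convex and Lipschitz on an open ball $B$ and $\eta>0$, there are an index $k$ and an open ball $B_1\subset B$ such that*

$$f(y+z)\le f(y)+\eta\|z\| \tag{3.2}$$

*whenever $y,y+z\in B_1$ and $z$ vanishes outside a finite union of sets $A_\nu$ with $\nu\ge k$.*

*Proof.* Represent $L^\infty$ as $C(S)$ with $S$ compact. The $A_\nu$ become clopen sets and $|\mu|$ becomes a Radon measure. Since $\epsilon1_{A_\nu}\le|u_\nu|$ and $u_\nu\to0$ at every point of $S$, no point of $S$ lies in infinitely many $A_\nu$. Countable additivity on $S$ gives (i).

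Let $D_k$ be the set of $y\in B$ at which $f$ has a subgradient $\mu$ with $p_k(\mu)\le\eta$. These sets cover $B$, by (i). They are also closed in $B$. Indeed, if $y_j\to y\in B$, then subgradients at the $y_j$ form a bounded sequence whose weak\* cluster points lie in $\partial f(y)$, and $p_k$ is weak\* lower semicontinuous.

By Baire's theorem some $D_k$ contains an open ball $B_1$. For $y,z$ as in the statement, choose $\mu\in\partial f(y+z)$ with $p_k(\mu)\le\eta$. Then $f(y+z)-f(y)\le\mu(z)\le\eta\|z\|$. ∎

**Lemma 6.** *An ascent sequence in $L^\infty$ cannot converge weakly to zero.*

*Proof.* Suppose that it does. Apply Lemma 5 with $\epsilon=\delta/(4L)$ and $\eta=\delta/8$. Let $y$ be the center of $B_1$, let $t>0$ be less than its radius, and let $B_2\subset B_1$ be the open ball about $y$ of radius $\eta t/(2L)$.

Let $W$ be a finite union of sets $A_\nu$ with $\nu\ge k$. We claim that infinitely many $\nu$ satisfy

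$$|\mu|(W\cap A_\nu)\le4\eta\qquad\text{for all }\mu\in\partial f_\nu(B_2). \tag{3.3}$$

If not, for all large $\nu$ there are $y_\nu\in B_2$ and $\mu_\nu\in\partial f_\nu(y_\nu)$ with $|\mu_\nu|(W\cap A_\nu)>4\eta$. Let $\lambda$ be a weak\* cluster point of $\{|\mu_\nu|\}$, and choose $k'$ with $p_{k'}(\lambda)<\eta/2$. Because $\lambda$ is a cluster point, we can choose successively large indices $k'\le\nu_1<\nu_2<\cdots$ such that

$$|\mu_{\nu_j}|(A_{\nu_1}\cup\dots\cup A_{\nu_{j-1}})<\eta/2.$$

The sets $V_j=(W\cap A_{\nu_j})\setminus(A_{\nu_1}\cup\dots\cup A_{\nu_{j-1}})$ are disjoint, and $|\mu_{\nu_j}|(V_j)>7\eta/2$. By (3.1), there is $z$ with $|z|\le1_W$ such that $\mu_\nu(z)\ge3\eta$ for infinitely many $\nu$. For these $\nu$,

$$f_\nu(y+tz)\ge f_\nu(y_\nu)+\mu_\nu(y-y_\nu)+3\eta t\ge f_\nu(y)-2L\|y-y_\nu\|+3\eta t.$$

Hence $f(y+tz)\ge f(y)+2\eta t$. This contradicts (3.2) and proves the claim.

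Using the claim, choose successively $k\le n_1<n_2<\cdots$ so that (3.3) holds for $\nu=n_j$ and $W=W_j=A_{n_1}\cup\dots\cup A_{n_{j-1}}$. The functions $u'_j=u_{n_j}1_{A_{n_j}\setminus W_j}$ have disjoint supports. For every $\mu\in\partial f_{n_j}(B_2)$,

$$\mu(u_j')\ge\mu(u_{n_j})-L\epsilon-|\mu|(W_j\cap A_{n_j})\ge\delta-\frac\delta4-\frac\delta2=\frac\delta4.$$

Thus $\{u_j'\}$ is an ascent sequence for $\{f_{n_j}\}$ on $B_2$, contrary to Lemma 4. ∎

**Theorem 1.** *Suppose that $f$ and $\{f_\nu,\nu\in\mathbf N\}$ are closed convex functions on $L^\infty$, $f_\nu\to f$, and $\operatorname{int}\operatorname{dom}f\ne\varnothing$. Then $f_\nu\to^\tau f$.*

*Proof.* Otherwise there are $a\in R$ and a sequence $\{x_\nu,\nu\in\mathbf M\}$ converging weakly to a point $x$, with $f_\nu(x_\nu)\le a<f(x)$. The functions of Lemma 2 satisfy $g_\nu(x_\nu)\le1<g(x)$. Lemma 3, applied to them, yields a weakly null ascent sequence. This contradicts Lemma 6. ∎

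The hypothesis on $\operatorname{dom}f$ is needed already in $R^2$, as the indicator functions of a convergent sequence of distinct lines through the origin show.

A Banach space $E$ is *universally separably injective* if every operator into $E$ from a separable subspace of a Banach space extends to the whole space. All injective spaces have this property, and so does $\ell^\infty/c_0$ [10].

**Corollary 1A.** *Theorem 1 remains true when $L^\infty$ is replaced by a universally separably injective space $E$.*

*Proof.* Let $x_\nu\to x$ weakly. Let $Y$ be the closed span of $x$, the $x_\nu$, and a point of $\operatorname{int}\operatorname{dom}f$. Embed $Y$ isometrically in $\ell^\infty$, and extend the inclusion $Y\to E$ to an operator $J:\ell^\infty\to E$. Theorem 1, applied to $f\circ J$ and to the $f_\nu\circ J$ with $\nu$ large, gives (1.1). ∎

We can now determine the bounded feasible sets in $L^\infty$ over which optimal values always follow pointwise limits.

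**Corollary 1B.** *Suppose that $K\subset L^\infty$ is nonempty, bounded, closed and convex. Then $K$ is weakly compact if and only if*

$$\inf_K f_\nu\to\inf_K f \tag{3.4}$$

*whenever real-valued continuous convex functions $f_\nu$ on $L^\infty$ converge pointwise to a real-valued $f$.*

*Proof.* The limit $f$ is continuous by Lemma 1, and always $\limsup\inf_Kf_\nu\le\inf_Kf$. If $K$ is weakly compact, every sequence in $K$ has a weakly convergent subsequence, and Theorem 1 gives $\liminf\inf_Kf_\nu\ge\inf_Kf$.

If $K$ is not weakly compact, the double limit criterion [11] gives $x_j\in K$ and functionals $\mu_k$ of norm at most 1 with

$$\lim_k\lim_j\mu_k(x_j)-\lim_j\lim_k\mu_k(x_j)=\theta>0.$$

Let $\mu$ be a weak\* cluster point of $\{\mu_k\}$, and put $\lambda_k=\mu_k-\mu$. Then $\lambda_k\to0$ pointwise on the closed span $Y$ of the $x_j$, and $\lim_k\lim_j\lambda_k(x_j)=\theta$.

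Let $f_\nu$ be the distance to the convex hull of $\{x_j\mid j\ge\nu\}$. These functions increase to a real-valued 1-Lipschitz function $f$. We have $2f(y)\ge\lim_j\lambda_k(x_j)-\lambda_k(y)$, so $f\ge\theta/2$ on $Y$. Since also $f\ge\operatorname{dist}(\cdot,Y)$, it follows that $f\ge\theta/4$ everywhere. But $\inf_Kf_\nu=0$ for all $\nu$. ∎

## 4. The Two Types of Convergence on Reflexive Spaces

In [2], the sequences that converge in both senses are described through equi-lower semicontinuity relative to the weak topology; see also [12]. In infinite dimension the necessity of this condition has to be understood sequentially. For instance, $f_\nu(x)=x(\nu)/\nu$ converges to 0 in both senses on $\ell^2$, but these functions have no common lower bound on any weak neighborhood of 0. Theorem 1 yields a description that involves pointwise convergence only.

**Theorem 2.** *Suppose that $E$ is reflexive. Then $E$ can be embedded linearly and isometrically in a space $\ell^\infty(\Gamma)$ so that, for all closed convex functions $f$ and $\{f_\nu,\nu\in\mathbf N\}$ on $E$, the following are equivalent:*

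(i) *$f_\nu\to f$ and $f_\nu\to^\tau f$;*

(ii) *$f$ and the $f_\nu$ extend to closed convex functions $F$ and $F_\nu$ on $\ell^\infty(\Gamma)$ with $F_\nu\to F$ and $\operatorname{int}\operatorname{dom}F\ne\varnothing$.*

*Proof.* For any embedding, (ii) implies (i) by Theorem 1.

For the converse, embed $E$ in $Z=\ell^\infty(\Gamma_0)$, where $\Gamma_0$ is the dual unit ball. Identify $E$ with $E\times\{0\}$ in $Z\times R$, which is again a space $\ell^\infty(\Gamma)$. We use Moreau envelopes, as in [13], with their parameter as a new variable. Put $q(y,t)=\|y\|^2/t$ for $t>0$, $q(0,0)=0$, and $q=+\infty$ elsewhere. This is a closed convex function on $Z\times R$. Define

$$F(y,t)=\inf_{x\in E}\,[f(x)+q(y-x,t)], \tag{4.1}$$

and define $F_\nu$ in the same way. Then $F$ is convex. It is finite for $t>0$, because $f$ has a continuous affine minorant. It equals $f$ on $E\times\{0\}$, and is $+\infty$ at all other points with $t\le0$.

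To see that $F$ is closed, let $(y_k,t_k)\to(y,t)$ and $f(x_k)+q(y_k-x_k,t_k)\le a$. The affine minorant and the boundedness of $\{t_k\}$ force $\{x_k\}$ to be bounded. A subsequence converges weakly to some $x\in E$, and weak lower semicontinuity gives $f(x)+q(y-x,t)\le a$. Thus $F(y,t)\le a$. The same arguments apply to $F_\nu$.

Assume (i). Clearly $F_\nu\to F$ where $t\le0$, and $\limsup F_\nu\le F$ everywhere. We next recall why there is a constant $c$ such that

$$f_\nu\ge-c(1+\|\cdot\|)\qquad\text{for all large }\nu. \tag{4.2}$$

Otherwise there are $\nu_1<\nu_2<\cdots$ and points $x_k$ with $f_{\nu_k}(x_k)<-k^2(1+\|x_k\|)$. Take $x_0\in\operatorname{dom}f$ and $s_k=1/[k(1+\|x_k\|)]$. The points $(1-s_k)x_0+s_kx_k$ converge to $x_0$, while by convexity the values of $f_{\nu_k}$ at these points tend to $-\infty$. This contradicts (1.1).

Now let $t>0$, and suppose that $F_\nu(y,t)<a$ along a subsequence. Choose $x_\nu$ with $f_\nu(x_\nu)+q(y-x_\nu,t)<a$. By (4.2) these points are bounded, so a further subsequence converges weakly to some $x\in E$. By (1.1), $f(x)+q(y-x,t)\le a$. Hence $F(y,t)\le\liminf F_\nu(y,t)$, and $F_\nu\to F$. ∎

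No interior point of $\operatorname{dom}f$ is required in Theorem 2.

## 5. Convergence of Linear Functionals and of Convex Functions

We now show that the validity of Theorem 1 on a Banach space is not determined by its linear case. The example is built from an algebra of sets by transfinite induction, as are the Grothendieck spaces of Talagrand [14] and Haydon [15]. New coordinates are indexed by the initial segments of a construction, a device familiar from Shelah's black boxes. No additional set-theoretic axiom is used.

Let $I$ be the disjoint union of sets $I_\xi$, $\xi<\omega_1$, each having the cardinality $\mathfrak c$ of the continuum. Put

$$\Omega=\mathbf N\times\mathbf N^I,\qquad \Omega_\nu=\{\nu\}\times\mathbf N^I,\qquad C(i,m)=\{(\nu,z)\in\Omega\mid z_i=m\}.$$

We call the $\Omega_\nu$ *layers*. A set is *admissible* if it meets either finitely many layers or all but finitely many. Finite unions of admissible sets are admissible.

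We define increasing algebras $\mathscr A_\xi$, $\xi\le\omega_1$, of cardinality at most $\mathfrak c$. The members of $\mathscr A_\xi$ will not depend on the coordinates in $I_\zeta$ for $\zeta\ge\xi$. Let $\mathscr A_0$ be generated by the layers, and take unions at limit ordinals.

Given $\mathscr A_\xi$, fix an injection into $I_\xi$ of the set of finite sequences in $\mathbf N\times\mathscr A_\xi\times\mathscr A_\xi$. For an infinite sequence $b=\{(m_j,P_j,Q_j),j\in\mathbf N\}$ of such triples, let $i_j(b)$ be the image of its first $j-1$ terms. Form the infinite list whose $j$th *round* consists of the four sets

$$C(i_j(b),2m_j),\quad C(i_j(b),2m_j+1),\quad P_j,\quad Q_j. \tag{5.1}$$

Let $G_b$ consist of the points that belong to some set of the list and for which the first such set has an odd position. Let $\mathscr A_{\xi+1}$ be generated by $\mathscr A_\xi$, the sets $C(i,m)$ with $i\in I_\xi$, and all the $G_b$. Finally put $\mathscr A=\mathscr A_{\omega_1}$.

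**Lemma 7.** *Every member of $\mathscr A$ is admissible.*

*Proof.* Only the step from $\xi$ to $\xi+1$ needs proof. Let $\mathscr B$ be generated by $\mathscr A_\xi$ and the $C(i,m)$ with $i\in I_\xi$. Its members are finite unions of sets $A\cap C$, where $A\in\mathscr A_\xi$ and $C$ is a nonempty set depending only on finitely many coordinates in $I_\xi$. Such a set meets the same layers as $A$. So the members of $\mathscr B$ are admissible.

A member of $\mathscr A_{\xi+1}$ is a finite union of sets $X=B\cap G_1\cap\dots\cap G_r$. Here $B\in\mathscr B$, each $G_l$ is $G_{b_l}$ or its complement, and $b_1,\dots,b_r$ are distinct. Choose $j$ so large that the coordinates $i_j(b_1),\dots,i_j(b_r)$ are distinct and $B$ does not depend on them. By injectivity, no set in the first $j-1$ rounds of any of the $r$ lists depends on them either.

Let $D_l$ be the union of the sets in the first $j-1$ rounds for $b_l$. Within $D_l$, membership in $G_l$ is decided by those rounds. Therefore

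$$X'=B\cap\bigcap_{l\le r}\big(G_l\cup(\Omega\setminus D_l)\big)$$

belongs to $\mathscr B$, and it contains $X$. Take a point of $X'$. For each $l$ such that the point is not in $D_l$, reset its coordinate $i_j(b_l)$ so that it falls in the first or the second set of round $j$, according as $G_l$ is $G_{b_l}$ or its complement. The new point lies in $X$ and in the same layer. Thus $X$ meets the same layers as $X'$, and is admissible. ∎

**Theorem 3.** *There is a compact space $S$ such that*

(i) *every pointwise convergent sequence of continuous linear functionals on $C(S)$ $\tau$-converges to its pointwise limit;*

(ii) *some pointwise convergent sequence of real-valued, 1-Lipschitz, convex functions on $C(S)$ does not.*

*Proof.* Let $S$ be the Stone space of $\mathscr A$. We identify $\mathscr A$ with the algebra of clopen subsets of $S$, and $C(S)$ with the uniform closure of the $\mathscr A$-simple functions on $\Omega$.

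Put $f_\nu(x)=\sup_{\Omega_\nu}x$. If $x$ is simple, $f_\nu(x)$ is eventually constant by Lemma 7. Since the $f_\nu$ are 1-Lipschitz, they converge on all of $C(S)$ to a function $f$. The functions $x_\nu=-1_{\Omega_\nu}$ are bounded and disjoint, hence weakly null, and $f_\nu(x_\nu)=-1<0=f(0)$. This proves (ii).

By the Dunford–Pettis property of $C(S)$ [4], $\mu_\nu(x_\nu)\to\mu(x)$ whenever $\mu_\nu\to\mu$ and $x_\nu\to x$ weakly. So for (i) it suffices to prove that weak\* null sequences of Radon measures on $S$ are weakly null.

If this fails, some weak\* null sequence has no weakly convergent subsequence. Regard it as a bounded sequence in the $L^1$-space of a single measure. By the subsequence splitting lemma [16, Sect. 5.2], a subsequence has the form $w_k+d_k$, where $\{w_k\}$ converges weakly and the $d_k$ are carried by disjoint Borel sets. Then $\{d_k\}$ converges weak\*, and $\liminf\|d_k\|>0$. Normalizing $d_{2k}-d_{2k+1}$, we obtain a weak\* null sequence $\{\mu_k\}$ of measures of norm 1, carried by disjoint Borel sets $B_k$. Changing signs, we may assume that $\|\mu_k^+\|\ge\frac12$.

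Let $\lambda$ be a weak\* cluster point of $\{|\mu_k|\}$. By disjointness, $\lambda(B_k)\to0$. Approximate the two parts of the Hahn decomposition of $B_k$ by clopen sets, with respect to the measure $\lambda+|\mu_k|$. This gives $P^k,Q^k\in\mathscr A$ with

$$\mu_k(P^k)>0.4,\qquad|\mu_k|(P^k\cup Q^k)>0.9,\qquad\lambda(P^k\cup Q^k)\to0. \tag{5.2}$$

All these sets lie in one algebra $\mathscr A_\xi$ with $\xi<\omega_1$.

We construct a sequence $b$ for stage $\xi$ so that the union $D$ of the sets listed so far always satisfies $\lambda(D)<0.1$. At the start of round $j$, the coordinate $i_j(b)$ is already determined. The sets $C(i_j(b),m)$ are disjoint, so we can choose $m_j$ so that $\lambda(D)<0.1$ still holds after the first two sets of (5.1) are listed. With this $D$, since $\lambda$ is a cluster point, there is $k\ge j$ such that

$$|\mu_k|(D)<0.1,\qquad\lambda(D\cup P^k\cup Q^k)<0.1.$$

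Put $P_j=P^k$ and $Q_j=Q^k$.

Whatever the later choices, $G_b$ agrees with $P^k$ on $(P^k\cup Q^k)\setminus D$. The complement of this set has $|\mu_k|$-measure less than $0.2$. Hence $\mu_k(G_b)>0.2$ for infinitely many $k$. Since $G_b\in\mathscr A$, this contradicts the weak\* convergence of $\mu_k$ to 0. ∎

Thus the class of Banach spaces on which Theorem 1 holds is strictly smaller than the class DP\*. We do not have an intrinsic description of it.

## 6. Convergence Theorems of Vitali–Hahn–Saks Type

If the individual functions are more regular, (1.1) holds along many more sequences. In this section $E$ is one of the spaces below, and a sequence is *$\sigma$-convergent* if it is norm bounded and converges in the sense indicated:

(a) $L^\infty$, with convergence almost everywhere;

(b) the space $C_b(T)$ of bounded continuous real functions on a metric space $T$, with uniform convergence on compact sets;

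(c) $H^\infty$ of the disc, with convergence almost everywhere on the circle;

(d) a von Neumann algebra having a faithful normal state $\varphi$, with strong\* convergence.

The terms $\sigma$-continuous and $\sigma$-lower semicontinuous refer to sequences. In case (a) they are the Lebesgue and Fatou properties of the theory of risk measures. For linear functionals, Theorem 4 below reduces to forms of the theorems of Vitali–Hahn–Saks and Nikodym, of Alexandroff, of Mooney [17] and Havin, and of Akemann [18]. We combine Lemma 3 with the category argument of Saks [19]. The truncations in the next lemma are of the kind used in those linear theorems.

**Lemma 8.** *Suppose that $\{u_\nu\}\subset U$ $\sigma$-converges to 0 and $0<\epsilon<1$. Then there is a complete metric $d$ on $U$ such that*

(i) *every $d$-convergent sequence has a subsequence that $\sigma$-converges to the same limit;*

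(ii) *every nonempty $d$-open set $W\subset U$ contains a point $y$ and points $w_\nu$, for $\nu$ in some $\mathbf M$, with $\|w_\nu-y-u_\nu\|\le\epsilon$.*

*Proof.* In verifying (ii), we fix a point $y_0\in W$.

*Cases* (a) *and* (b). Put $h=\sum_\nu\nu\min\{1,(2|u_\nu|/\epsilon-1)^+\}$. In case (a), only finitely many terms are nonzero at almost every point. In case (b) the sum is locally finite, since a convergent sequence in $T$ together with its limit is compact; thus $h$ is continuous. In both cases $|u_\nu|<\epsilon$ on $\{h<\nu\}$. The metric

$$d(y,z)=\sum_k2^{-k}\sup_{\{h<k\}}|y-z|,$$

with essential suprema in case (a), is complete and satisfies (i).

Choose $k$ so that $W$ contains every element of $U$ that agrees with $y_0$ on $\{h<k\}$. Put $\theta=\min\{1,(h-k)^+\}$. Then $y=(1-\theta)y_0$ and $w_\nu=y+\theta u_\nu$ lie in $W$, and $\|(1-\theta)u_\nu\|\le\epsilon$ for $\nu>k$.

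*Case* (c). Use the $L^2$-metric for normalized arc length. Choose $0<\eta<\epsilon$ with $y_0/(1+\eta)\in W$. The sets $A_k=\bigcup_{\nu\ge k}\{|u_\nu|>\eta\}$ have measure $|A_k|\to0$. Let $\phi_k$ be the outer function with modulus $\eta$ on $A_k$ and 1 elsewhere, normalized by $\phi_k(0)=\eta^{|A_k|}$. Then $\|1-\phi_k\|_2^2\le2-2\phi_k(0)\to0$.

Fix $k$ with $y=\phi_ky_0/(1+\eta)\in W$. For $\nu\ge k$, the functions $w_\nu=y+u_\nu/(1+\eta)$ lie in $U$. They converge to $y$ in $L^2$, so they eventually lie in $W$, and $\|w_\nu-y-u_\nu\|\le\eta$.

*Case* (d). The strong\* topology on $U$ is given by a complete metric [20, Proposition III.5.3]. There is $\kappa>0$ such that

$$ey_0e+(1-e)z(1-e)\in W$$

for all $z\in U$ and all projections $e$ with $\varphi(1-e)<\kappa$. Indeed, $\varphi(1-e_k)\to0$ implies $e_k\to1$ strongly, and the corresponding elements then converge strong\* to $y_0$.

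Put $\eta=\epsilon/3$ and $a_\nu=\eta^{-2}(u_\nu^*u_\nu+u_\nu u_\nu^*)$. Choose $\mathbf M$ with $\sum_{\mathbf M}\varphi(a_\nu)<\kappa/2$. Let $r$ be the strong limit of the decreasing sequence $(1+\sum_{\nu\in\mathbf M,\,\nu\le l}a_\nu)^{-1}$. Then $\varphi(1-r)<\kappa/2$. If $u$ is $u_\nu$ or $u_\nu^*$ with $\nu\in\mathbf M$, then $r\le(1+\eta^{-2}u^*u)^{-1}$, so $\|uru^*\|\le\eta^2$.

The spectral projection $e=1_{[1/2,1]}(r)$ satisfies $e\le2r$ and $1-e\le2(1-r)$. Therefore $\varphi(1-e)<\kappa$, and $\|u_\nu e\|,\|eu_\nu\|\le\sqrt2\,\eta$ for $\nu\in\mathbf M$. Take $y=ey_0e$ and $w_\nu=y+(1-e)u_\nu(1-e)$. ∎

**Lemma 9.** *Suppose that $\{u_\nu\}$ is an ascent sequence for $\{f_\nu\}$ on $B$. Suppose that, on $B$, either $f$ and all the $f_\nu$ are $\sigma$-lower semicontinuous, or all the $f_\nu$ are $\sigma$-continuous. Then $\{u_\nu\}$ does not $\sigma$-converge to 0.*

*Proof.* Suppose that it does. After a translation and a dilation, we may assume that $U\subset B$. Take the metric of Lemma 8 with $\epsilon=\delta/(2L)$.

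On $(U,d)$ the $f_\nu$ are lower semicontinuous, and $f$ is either lower semicontinuous or a pointwise limit of continuous functions. In both cases $f$ has a point of continuity. So there are $c\in R$ and a nonempty open set $W_0$ on which $c-\delta/2<f<c$. The closed sets $\{y\in U\mid f_\nu(y)\le c\text{ for all }\nu\ge k\}$ cover $W_0$, and one of them contains a nonempty open set $W\subset W_0$.

With $y$ and $w_\nu$ from Lemma 8, (2.2) gives, for large $\nu\in\mathbf M$,

$$c\ge f_\nu(w_\nu)\ge f_\nu(y)+\delta-L\epsilon=f_\nu(y)+\delta/2.$$

Hence $f(y)\le c-\delta/2$, which contradicts $y\in W_0$. ∎

The analogue of (1.1) is

$$\liminf_{\nu\in\mathbf M}f_\nu(x_\nu)\ge f(x)\quad\text{whenever }\{x_\nu,\nu\in\mathbf M\}\ \sigma\text{-converges to }x. \tag{6.1}$$

**Theorem 4.** *Let $E$ be one of the spaces* (a)–(d).

(i) *Suppose that $f$ and $\{f_\nu\}$ are closed convex functions on $E$, $f_\nu\to f$, $\operatorname{int}\operatorname{dom}f\ne\varnothing$, and each $f_\nu$ is $\sigma$-lower semicontinuous. Then* (6.1) *holds if and only if $f$ is $\sigma$-lower semicontinuous.*

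(ii) *Suppose that the $f_\nu$ are real-valued, convex and $\sigma$-continuous on a norm-open convex set $O$, and converge pointwise to a real-valued $f$. Then* (6.1) *holds in $O$, and $f$ is $\sigma$-lower semicontinuous on $O$.*

*Proof.* First, (6.1) implies that $f$ is $\sigma$-lower semicontinuous. For if $\{x_k\}$ $\sigma$-converges to $x$ and $f(x_k)<a$, we can choose $\nu_1<\nu_2<\cdots$ with $f_{\nu_k}(x_k)<a$, and (6.1) gives $f(x)\le a$.

In (ii) the $f_\nu$ are norm continuous, so Lemmas 3 and 9 give (6.1).

In (i), suppose that $f$ is $\sigma$-lower semicontinuous and that $f_\nu(x_\nu)\le a<f(x)$ along a sequence $\sigma$-converging to $x$. The functions of Lemma 2 are $\sigma$-lower semicontinuous, by the description of their level sets, and $g_\nu(x_\nu)\le1<g(x)$. Lemmas 3 and 9 again give a contradiction. ∎

The condition on $f$ in (i) is not automatic, as $f_\nu(x)=\sup_{k\ge\nu}x(k)$ on $\ell^\infty$ shows.

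**Corollary 4A.** *Suppose that the $f_\nu$ are real-valued convex functions on $[-1,1]^{\mathbf N}$, continuous in the product topology, and that they converge pointwise to a real-valued $f$. Then $\min f_\nu\to\inf f$.*

*Proof.* Let $a=\liminf\min f_\nu$. Take a subsequence along which the minima tend to $a$ and minimizers $x_\nu$ converge coordinatewise to a point $x$. For $0<s<1$, Theorem 4(ii) on the open unit ball of $\ell^\infty$ gives

$$f(sx)\le\liminf f_\nu(sx_\nu)\le sa+(1-s)f(0).$$

Hence $a$ is finite and $\inf f\le a$. The inequality $\limsup\min f_\nu\le\inf f$ is immediate. ∎

In particular, for continuous convex finite-horizon costs with controls in $[-1,1]$, the optimal values converge to the infinite-horizon value as soon as the costs have a finite limit for every control sequence. No uniform estimate of the tails is needed.

Our last corollary concerns Bryc's theorem, which is usually stated under exponential tightness [8] or a substitute for it [21]. The rate function below is lower semicontinuous, but its level sets need not be compact.

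**Corollary 4B.** *Suppose that the $P_\nu$ are Borel probability measures on a separable metric space $T$, that $0<s_\nu\to\infty$, and that*

$$\Lambda(x)=\lim s_\nu^{-1}\log\int e^{s_\nu x}\,dP_\nu \tag{6.2}$$

*exists for every $x\in C_b(T)$. Put $I(t)=\sup_x[x(t)-\Lambda(x)]$. Then, for all closed sets $F$ and open sets $G$,*

$$\limsup s_\nu^{-1}\log P_\nu(F)\le-\inf_FI,\qquad\liminf s_\nu^{-1}\log P_\nu(G)\ge-\inf_GI.$$

*Proof.* The functions under the limit in (6.2) are convex, and $\sigma$-continuous by dominated convergence. By Theorem 4(ii), $\Lambda$ is $\sigma$-lower semicontinuous. It is also monotone, with $\Lambda(0)=0$, $\Lambda(x+c)=\Lambda(x)+c$, and $\Lambda(x\vee y)=\max\{\Lambda(x),\Lambda(y)\}$.

For the upper bound we may assume that $F\ne\varnothing$ and take $0<c<\inf_FI$. By separability there are $x_1,x_2,\dots$ with $\Lambda(x_k)=0$ such that $V=\bigcup_k\{x_k>c\}$ contains $F$. Choose a continuous $x$ with $c1_F\le x\le c1_V$. The functions $y_k=x\wedge(0\vee x_1\vee\dots\vee x_k)$ satisfy $\Lambda(y_k)\le0$. They increase to $x$, and so $\sigma$-converge to it by Dini's theorem. Hence $\Lambda(x)\le0$, which gives $\limsup s_\nu^{-1}\log P_\nu(F)\le-c$.

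The lower bound is the usual one. For $t\in G$ and $c>0$, take a continuous $x$ with values in $[-c,0]$ such that $x(t)=0$ and $x=-c$ outside $G$. Then

$$-I(t)\le\Lambda(x)\le\max\{\liminf s_\nu^{-1}\log P_\nu(G),\,-c\}.$$

Let $c\to\infty$. ∎
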